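# CONVERGENCE AND NON-CONVERGENCE OF ON-LINE Q-LEARNING ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-line Q-Learning on a discretized continuous system is a non-Markov learning problem. For Boltzmann exploration computed from the current table, it is shown under Lipschitz, regeneration and learning-rate assumptions that the table converges almost surely above an explicit temperature. This temperature is of the order of the mesh when the regeneration cycles are bounded and the optimal Q-function is Lipschitz. The order cannot be improved. In a family of delayed-reward problems, open in its three reward functions, the table with learning rates 1/n almost surely has no limit at positive temperatures below a constant multiple of the mesh. This holds on every sufficiently fine quasi-uniform state grid with a uniform decision grid at least eight times finer. The same failure is proved for ε-greedy exploration in the deterministic members of the family, except for finitely many ε per grid.

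**Keywords:** Q-Learning, discretization, perceptual aliasing, exploration, stochastic approximation, convergence analysis.

## 1. INTRODUCTION

Jiang *et al.* (1999) justified the discretization of states and decisions in Q-Learning (Watkins, 1989) for the off-line case, where a simulator is placed at the grid points. They left open whether on-line Q-Learning (Barto *et al.*, 1995) converges. On line, the table determines the decisions, the decisions determine where the system lies inside each cell, and these hidden positions feed back into the table.

A fixed exploration policy removes this feedback, and convergence is then known under ergodicity conditions (Singh *et al.*, 1995; Kara *et al.*, 2023; Kara and Yüksel, 2024). Related algorithms converge when the policy depends weakly enough on the estimates (Perkins and Precup, 2002; Melo *et al.*, 2008), but those results give no temperature threshold that vanishes with the mesh. Policy oscillation is known in finite examples (Gordon, 1996; Young and Sutton, 2020; Gopalan and Thoppe, 2022). The preprint *Coarse Learning in Markov Decision Problems* (2026) gives finite examples in which aggregated values almost surely have no limit. These examples do not say whether refining the grid of a fixed continuous problem restores convergence.

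This paper shows that the answer depends on the ratio of the temperature to the mesh. Theorem 4 gives convergence for regenerative systems, without transition densities. Theorem 5 shows, for a family of problems and learning rates 1/n, that its threshold has the right order. Theorem 6 shows that in the deterministic members of this family, refinement does not make ε-greedy Q-Learning converge, apart from exceptional values of ε.

## 2. ON-LINE Q-LEARNING AND STOCHASTIC APPROXIMATION

At time $k$ the controller observes the index $i$ of the cell containing the state $x_k$. It holds a table $Q_k$ and chooses $u$ from a finite set $A_i$ with probability $\pi_{Q_k}(u|i)$, where for a table $\theta$

$$\pi_\theta(u|i)=\frac{\varepsilon}{|A_i|}+(1-\varepsilon)\frac{e^{\theta(i,u)/\tau}}{\sum_{u'\in A_i}e^{\theta(i,u')/\tau}}. \tag{1}$$

Here $0\le\varepsilon<1$, and $\tau$ is the temperature. The case $\varepsilon=0$ is Boltzmann exploration. The case $\tau=0$ means ε-greedy exploration with a fixed rule for ties. After the reward $r_k$ is received, only the chosen entry changes:

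$$Q_{k+1}(i,u)=(1-\alpha(n))Q_k(i,u)+\alpha(n)\left[r_k+\gamma V_{Q_k}(x_{k+1})\right]. \tag{2}$$

Here $0<\gamma<1$, $n$ counts the updates of this entry including the present one, and $V_\theta(x)$ is the largest entry of $\theta$ in the cell of $x$. The following conditions are used.

**A.1:** The rates $\alpha(n)\in(0,1]$ are nonincreasing, $\sum\alpha(n)=\infty$, $\sum\alpha(n)^2<\infty$, and $\alpha(n+1)/\alpha(n)\to1$.

**A.2:** $|r_k|\le\Re$, and $Q_0$ lies in the cube $\Theta=\{\|\theta\|\le\Re/(1-\gamma)\}$, where $\|\cdot\|$ is the maximum norm.

All tables then stay in $\Theta$. Two standard facts are needed.

**F.1:** Let $x_{n+1}=(1-a_n)x_n+a_ny_n+e_n$, where eventually $a_n\in[0,1]$, $\sum a_n=\infty$, and $\sum e_n$ converges. Then $\limsup|x_n|\le\limsup|y_n|$. (Add $\sum_{l\ge n}e_l$ to $x_n$.)

**F.2:** If $F(k)$ is bounded and adapted, and $X_k$ are bounded martingale differences, then almost surely
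$$\sum_{i\le k}F(i-1)X_i=o\Big(\sum_{i\le k}F(i-1)^2\Big)+O(1).$$

The next theorem is a special case of Théorème 1 of Brandière and Duflo (1996); see also Pemantle (1990).

**Theorem 1:** Let $Z_{k+1}=Z_k+\frac1{k+1}[\Phi(Z_k)+M_{k+1}+e_{k+1}]$ be an adapted recursion in a Euclidean space, with bounded martingale differences $M_k$. Let $\Phi$ be $C^2$ near a zero $z^*$. Suppose that $\Phi'(z^*)$ has eigenvalues of positive real part, and let $P_+$ be the spectral projection for these eigenvalues. If, on the event $\{Z_k\to z^*\}$,
$$\sum\|e_k\|^2<\infty,\qquad \liminf E\{\|P_+M_{k+1}\|\mid\mathcal F_k\}>0,$$
then this event has probability zero.

## 3. DISCRETIZATION PROCEDURE

The model is that of Jiang *et al.* (1999). The state moves by $x_{k+1}=f(x_k,u_k,w_k)$ with $u_k\in U(x_k)$. The reward is $g(x_k,u_k,w_k)$, and the noise has law $p(\cdot|x_k,u_k)$.

**B.1:** The state set $S$, each $U(x)$, and $U=\bigcup_xU(x)$ are compact metric spaces. Every point of $U(x)$ lies within $\bar F\|x-x'\|$ of $U(x')$.

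**B.2:** Uniformly in $w$, the maps $f$ and $g$ are Lipschitz on $S\times U$, with constants $\bar L$ and $\bar M$, for the distance $\|x-x'\|+\|u-u'\|$.

**B.3:** The map $(x,u)\mapsto p(\cdot|x,u)$ is Lipschitz in the total variation norm, with constant $\bar O$.

Let $Q^*$ and $V^*$ be the optimal discounted value functions. Take measurable cells $S_i$, points $x^i\in S_i$, and finite nonempty sets $A_i\subset U(x^i)$. Let $d_s$ be the supremum of $\|x-x^i\|$, and $d_u$ the supremum of the distance from $u$ to $A_i$, over all $i$, $x\in S_i$ and $u\in U(x)$.

When $u\in A_i$ is chosen at $x\in S_i$, a measurably selected nearest point $\bar u\in U(x)$ is executed. Put $Q^\circ(i,u)=Q^*(x^i,u)$. The *aliasing error* $\eta$ is the smallest number such that

$$|Q^*(x,\bar u)-Q^\circ(i,u)|\le\eta,\qquad |V^*(x)-V_{Q^\circ}(x)|\le\eta \tag{3}$$

for all $i$, $x\in S_i$ and $u\in A_i$.

Recurrence is imposed through the splitting construction of Nummelin (1978).

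**C.1:** The transition kernel satisfies $P(\cdot|x,u)\ge s(x,u)\nu(\cdot)$ for a probability measure $\nu$ and a measurable function $s$ with values in $[0,1]$.

Each transition may therefore begin with a coin toss of success probability $s(x,u)$. Success ends the current *cycle*, and the next state is drawn from $\nu$. The controller need not observe the coin.

**C.2:** From every state and under every control law, the cycle length satisfies $P\{T>t\}\le B_0\varrho^t$, with fixed $B_0$ and $\varrho<1$.

**C.3:** Under uniform exploration, a cycle started from $\nu$ visits each cell with positive probability.

Conditions C.1–C.2 cover a one-step Doeblin condition, and also deterministic systems run in repeated trials. For $\tau>0$, start a cycle from $\nu$ with the policy frozen at $\pi_\theta$, and define

$$m_\theta(B)=\sum_{t\ge0}P_\theta\{t<T,x_t\in B\},\qquad \mu_\theta(B|i)=\frac{m_\theta(B\cap S_i)}{m_\theta(S_i)},$$

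$$\Lambda=\sup_{\theta\in\Theta,\,i}\ \frac1{m_\theta(S_i)}\sum_{t\ge0}t\,P_\theta\{t<T,x_t\in S_i\}. \tag{4}$$

Thus $\mu_\theta(\cdot|i)$ is the law of the hidden position in cell $i$, and $\Lambda$ bounds the mean age of the cycle at a visit to a cell.

The negative results concern the following *delay problem*. Its states are "rest", "start", and two copies $(1,x)$, $(2,x)$ of $[0,1]$. Fix $q\in[0,1)$ and functions $\ell,\psi,\varphi$ on $[0,1]$.

1. At rest there are two decisions. Staying earns 0. Launching costs a fee of at least $\|\ell\|+\|\psi\|+\|\varphi\|$. It leads to start with probability $1-q$, and otherwise to $(1,x)$ with $x$ uniform (an outside order).
2. At start an order $u\in[0,1]$ is chosen. The reward is $-\ell(u)$ and the next state is $(1,u)$.
3. At $(1,x)$ there is one decision, with reward $-\psi(x)/\gamma$ and next state $(2,x)$.
4. At $(2,x)$ there is one decision, with reward $\varphi(x)/\gamma^2$ and next state rest.

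The system is deterministic when $q=0$. The following conditions are imposed on it.

**D.1:** The functions $\ell,\psi,\varphi$ are $C^2$, with $\ell'>0$, $\varphi'>\psi'>0$ and $(\varphi'/\psi')'\ne0$ on $[0,1]$. The maximum of $J=\varphi-\psi-\ell$ is not attained at an endpoint.

**D.2:** Rest and start are cells. Both copies of $[0,1]$ are divided into the same intervals $I_j$, of arbitrary lengths in $[h/2,h]$. The orders are restricted to $H=\{0,d,2d,\dots,1\}$ with $d\le h/8$.

**D.3:** $\alpha(n)=1/n$ and $Q_0=0$.

Condition D.1 is open in $C^2$. It holds for $\ell(u)=2u$, $\psi(x)=x$, $\varphi(x)=4x-x^2$.

To obtain B.1–B.3, place the four parts of $S$ at distance one from each other. Code launching by the isolated decision 2, and staying and the forced decisions by 0. For the unavailable decisions, treat 2 at start as 1 and all others as 0. Conditions C.1–C.3 hold with $\nu$ concentrated at rest and $T\le4$.

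## 4. CONVERGENCE ANALYSIS

**Theorem 2:** Assume B.1–B.3, C.1–C.3 and $\tau>0$.

(a) If $0<a\le1$ and $\gamma[\bar L(1+\bar F)]^a<1$, then $Q^*$ is Hölder with exponent $a$, and $\eta\le C(d_s+d_u)^a$.

(b) If $T\le N$, then $\Lambda\le N$. If $\nu_{\min}=\min_i\nu(S_i)>0$, then $\Lambda\le C\log(2/\nu_{\min})$.

The constants do not depend on the grid, $\varepsilon$ or $\tau$.

**Proof:** (a) The induction is the Hölder form of Theorem 2 of Jiang *et al.* (1999). Suppose an iterate of dynamic programming has Hölder constant $A$. By B.1, its maximum over $U(x)$ has constant $A(1+\bar F)^a$. By B.2–B.3, the next iterate differs at two points at distance $\delta$ by at most
$$\Big(\bar M+\frac{\bar O\,\Re}{1-\gamma}\Big)\delta+\gamma A[\bar L(1+\bar F)]^a\delta^a.$$
Since $\delta$ is bounded, the constants of the iterates started at zero stay bounded. Hence $Q^*$ is Hölder. The bound on $\eta$ follows from $\|\bar u-u\|\le\bar Fd_s$ and the definition of $d_u$.

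(b) The first claim is immediate. For the second, choose $t_0=O(\log(2/\nu_{\min}))$ such that $\sum_{t>t_0}tB_0\varrho^t\le\nu_{\min}$. Since $m_\theta(S_i)\ge\nu_{\min}$, splitting (4) at $t_0$ gives $\Lambda\le t_0+1$. **Q.E.D.**

The next bound has no factor $1/m_\theta(S_i)$, which is what makes it useful on fine grids. Its proof uses the likelihood-ratio derivative (Glynn, 1990).

**Theorem 3:** Assume C.1–C.3 and $\tau>0$. For $\theta,\theta'\in\Theta$ and measurable $|F|\le1$,

$$\Big|\int F\,d\mu_\theta(\cdot|i)-\int F\,d\mu_{\theta'}(\cdot|i)\Big|\le\frac{4\Lambda}{\tau}\|\theta-\theta'\|. \tag{5}$$

**Proof:** Parametrize the segment from $\theta$ to $\theta'$ by $[0,1]$, and put $L=2\|\theta-\theta'\|/\tau$. By (1), each $\log\pi(u|i)$ has derivative at most $L$ in absolute value. The expectation of $F(x_t)1\{t<T,x_t\in S_i\}$ involves $t$ decisions. Its derivative is therefore bounded by $Lt\,P\{t<T,x_t\in S_i\}$.

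By C.2 the sum over $t$ can be differentiated term by term. So $\int_{S_i}F\,dm$ and $m(S_i)$ both have derivatives bounded by $L\Lambda m(S_i)$. Their quotient has derivative bounded by $2L\Lambda$. **Q.E.D.**

**Theorem 4:** Assume A.1–A.2, B.1–B.3, C.1–C.3 and

$$\tau>\frac{8\Lambda\eta}{(1-\gamma)^2}. \tag{6}$$

Then $Q_k$ converges almost surely to a deterministic table $\theta^*$, independent of the initial state and table, and $\|\theta^*-Q^\circ\|\le2\eta/(1-\gamma)$.

**Proof:** Let $b_\theta(x,u)=E\{g(x,\bar u,w)+\gamma V_\theta(f(x,\bar u,w))\}$. By (3), for $x\in S_i$,

$$|b_\theta(x,u)-Q^\circ(i,u)|\le2\eta+\gamma\|\theta-Q^\circ\|. \tag{7}$$

The map $\theta\mapsto\big(\int b_\theta(x,u)\mu_\theta(dx|i)\big)_{i,u}$ is continuous from $\Theta$ to itself. As in Perkins and Pendrith (2002), Brouwer's theorem gives a fixed point $\theta^*$. By (7), both $\|\theta^*-Q^\circ\|$ and $|b_{\theta^*}(x,u)-Q^\circ(i,u)|$ are at most $2\eta/(1-\gamma)$.

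Fix an entry $(i,u)$, and put $F(x)=b_{\theta^*}(x,u)-\theta^*(i,u)$ and $\hat F(\theta)=\int F\,d\mu_\theta(\cdot|i)$. Then $\hat F(\theta^*)=0$. Applying (5) to $b_{\theta^*}(\cdot,u)-Q^\circ(i,u)$ gives

$$|\hat F(\theta)|\le\gamma'\|\theta-\theta^*\|,\qquad \gamma'=\frac{8\Lambda\eta}{(1-\gamma)\tau}<1-\gamma. \tag{8}$$

At an update of this entry, the target in (2) minus $\theta^*(i,u)$ equals
$$\gamma(V_{Q_k}-V_{\theta^*})(x_{k+1})+F(x_k)+M_{k+1},$$
where $M_{k+1}$ is a bounded martingale difference. Let $Y$ start at zero and be updated at the same times and rates as this entry, with target $F(x_k)$. Put $e=\limsup\|Q_k-\theta^*\|$. By F.1,

$$\limsup|Q_k(i,u)-\theta^*(i,u)-Y_k|\le\gamma e. \tag{9}$$

It remains to bound $Y$, which is done cycle by cycle. Let $\mathcal G_n$ be the history up to the successful toss preceding cycle $n$, before the new state is drawn. Let $\theta_n$ be the table at that moment. Let $Y_{(n)}$ be the value of $Y$ after all visits in earlier cycles, and let $a_n$ be the rate for the next visit. All three are $\mathcal G_n$-measurable.

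The probabilities (1) are bounded below on $\Theta$. By C.3, each entry is visited in each cycle with conditional probability bounded below. By C.2, cycle lengths have bounded conditional second moments. The martingale strong law shows that every count eventually lies between two positive multiples of $n$. Hence $\sum a_n=\infty$ and $\sum a_n^2<\infty$, and the largest rate $\bar a_n$ still to be used tends to zero.

During the first $t$ steps of cycle $n$, the table stays within $O(t\bar a_n)$ of $\theta_n$. These steps can therefore be coupled with a cycle under $\pi_{\theta_n}$, with failure probability $O(t^2\bar a_n)$. For fixed $t$, the rates used for $(i,u)$ in these steps are $a_n(1+o(1))$ by A.1, and $Y$ moves by $o(1)$. By C.2, the expected contribution of later steps, divided by $a_n$, is uniformly small for large $t$. Consequently
$$Y_{(n+1)}=Y_{(n)}+a_nm_n\left[\hat F(\theta_n)-Y_{(n)}+o(1)\right]+a_nM'_{n+1}.$$
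Here $m_n=m_{\theta_n}(S_i)\pi_{\theta_n}(u|i)$ is bounded above and away from zero, and the martingale differences $M'_n$ have bounded conditional variances.

By F.1 and (8), $\limsup|Y_{(n)}|\le\gamma'e$. The motion of $Y$ within a cycle of length $T_n$ is $O(a_nT_n)$. This tends to zero, since $\sum a_n^2T_n^2<\infty$ almost surely. With (9), it follows that $e\le(\gamma+\gamma')e$, so $e=0$. **Q.E.D.**

Theorems 2 and 4 give the on-line counterpart of the main result of Jiang *et al.* (1999). Suppose that cycles are bounded, or that $\nu_{\min}$ is at least a fixed power of $d_s+d_u$. Then at every fixed $\tau>0$ the table converges on all sufficiently fine grids satisfying C.3, and its limit tends uniformly to $Q^*$ as $d_s+d_u\to0$.

Now consider the delay problem. Write
$$Y_u=Q(\text{start},u),\qquad W_j=\gamma Q((1,I_j)),\qquad V_j=\gamma^2Q((2,I_j)).$$
By induction, the entry for staying remains 0 and the entry for launching remains nonpositive. The value of rest is thus always 0. Launches occur infinitely often when $\tau>0$ or $\varepsilon>0$, and from now on $k$ counts launches. For an order $x\in I_j$, the targets are

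$$-\ell(x)+W_j\ \text{ for }Y_x,\qquad -\psi(x)+V_j\ \text{ for }W_j,\qquad \varphi(x)\ \text{ for }V_j, \tag{10}$$

with the values from before this launch. No $Y_x$ is updated for an outside order. By D.3, each entry is the mean of its past targets.

Call $\beta=q\,\mathrm{Leb}+(1-q)\varepsilon\,\mathrm{Unif}(H)$ the *background*. Put $b_j=\beta(I_j)$ and $\rho=(1-q)(1-\varepsilon)$. Let $H_j=H\cap I_j$, and let $u_j$ be its smallest point. Let $\sigma_j$ be the law on $H_j$ proportional to $e^{-\ell/\tau}$, or the point mass at $u_j$ if $\tau=0$. Define
$$D_j(F)=\frac1{b_j}\int_{I_j}F\,d\beta-\int F\,d\sigma_j,\qquad D_j=D_j(\varphi-\psi).$$

Suppose $q+\varepsilon>0$. By D.2, $b_j\asymp h$, and $H_j$ spans at least $h/4$ and has at least three points. The background mean of $x$ in $I_j$ is at least $u_j+h/8$. Comparison with a geometric law shows that the mean of $\sigma_j$ is at most $u_j+\tau/\min\ell'$. By Taylor's formula there are $c_1,c_2>0$ such that, for small $h$ and $\tau/h$,

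$$c_1h\le D_j(F)\le c_2h\qquad\text{for }F=\varphi,\ \psi,\ \varphi-\psi. \tag{11}$$

If a share $s_j$ of the non-background orders goes to $I_j$, write $m_j=b_j+\rho s_j$ for the total mass of $I_j$, and $t_j=b_j/m_j$ for its background fraction.

**Theorem 5:** Assume D.1–D.3 and $q+\varepsilon>0$. There are $h_0,c,C>0$, depending only on the problem and $\varepsilon$, such that on every grid with $h\le h_0$:

(a) if $\tau\ge Ch$, then $Q_k$ converges almost surely;

(b) if $0<\tau\le ch$, then almost surely $Q_k$ has no limit.

**Proof:** The optimal value of rest is 0, so $Q^*$ is Lipschitz and $\eta=O(h)$. Since $\Lambda\le4$, part (a) follows from Theorem 4.

*The only possible limit.* Adjoin to $(Y,W,V)$ the update counts divided by $k$, and call the resulting vector $Z_k$. Where these frequencies are bounded below,
$$Z_{k+1}=Z_k+\frac{B(Z_k,o_{k+1})}{k+1}+O(k^{-2}).$$
Here $o_{k+1}$ is the next order together with its type, and $B$ is bounded and smooth in $Z$. Let $\Phi$ be the conditional mean of $B$.

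If the table converges, so does the conditional law of the order. By the martingale strong law, $Z_k$ then converges to a zero of $\Phi$ with positive frequencies. At such a zero, $Y_u=W_j-\ell(u)$ for $u\in H_j$. The Boltzmann law within $H_j$ is therefore $\sigma_j$, and

$$W_j=\int(\varphi-\psi)\,d\sigma_j+t_jD_j,\qquad s_j\propto e^{W_j/\tau}\sum_{u\in H_j}e^{-\ell(u)/\tau}. \tag{12}$$

The function $s_je^{-t_jD_j/\tau}$ increases strictly from 0 to $\infty$ with $s_j$. So exactly one constant of proportionality gives $\sum s_j=1$, and the zero $z^*$ is unique.

*A cell with mixed traffic.* For $\tau\le h/4$, the sum in (12) lies within constant factors of $(1+\tau/d)e^{-\ell(u_j)/\tau}$. Also $s_j=b_j(1-t_j)/(\rho t_j)$. Taking logarithms gives a number $\lambda$, independent of $j$, such that

$$\tau\log\frac{1-t_j}{t_j}=J(u_j)+t_jD_j-\lambda+O(\tau). \tag{13}$$

Fix $0<t_-<1-\rho<t_+<1$ with $t_-\le c_1/(4c_2)$ and $t_+\ge3/4$. Suppose that no $t_j$ lies in $[t_-,t_+]$. Since $\sum m_j=1$ and $\sum m_jt_j=1-\rho$, there are adjacent intervals with $t_j<t_-$ and $t_{j'}>t_+$. By (11) and (13),
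$$J(u_j)\ge\lambda-\tfrac14c_1h-O(\tau),\qquad J(u_{j'})\le\lambda-\tfrac34c_1h+O(\tau).$$
For small $c$ this gives $J(u_j)-J(u_{j'})\ge c_1h/4$.

On the other hand, $(1-t)/t=O(1/h)$ in every interval, so (13) gives $\max J\le\lambda+O(h\log(1/h))$. Thus $J(u_j)=\max J-o(1)$ as $h\to0$. Since $J'$ vanishes at all maximizers, $J(u_j)-J(u_{j'})=o(h)$, a contradiction. Hence some interval $j_0$ has $t_{j_0}\in[t_-,t_+]$. Its share satisfies $s_{j_0}=O(h)\le1/2$.

*Instability.* At $z^*$, the table components of $\Phi$ have zero derivative with respect to the frequencies. It is therefore enough to find a positive eigenvalue of the table block. Consider perturbations $v_j,w_j$ of $V_j,W_j$, and a common perturbation $y_j$ of all $Y_u$ with $u\in H_j$. With $\Sigma=\mathrm{diag}(s)-ss^{\mathsf T}$, the linearized equations are

$$\dot v_j=-v_j-\frac{\rho K_j}{\tau}(\Sigma y)_j,\qquad \dot w_j=-w_j+v_j+\frac{\rho\kappa_j}{\tau}(\Sigma y)_j,\qquad \dot y_j=-y_j+w_j,$$

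where

$$K_j=t_jD_j(\varphi)/m_j,\qquad \kappa_j=t_jD_j(\psi)/m_j,\qquad K_j>\kappa_j>0. \tag{14}$$

For $p>1$, the number $p-1$ is an eigenvalue if $y=G(p)\Sigma y$ has a nonzero solution, where
$$G(p)=\frac{\rho}{\tau p^2}\,\mathrm{diag}\Big(\kappa_j-\frac{K_j}{p}\Big).$$
For $p\ge p_0=2c_2/c_1$ one has $\kappa_j-K_j/p\ge\kappa_j/2$. Then $G\Sigma$ is similar to the symmetric matrix $G^{1/2}\Sigma G^{1/2}$. At $p=p_0$, its largest eigenvalue is at least its $j_0$-th diagonal entry, and hence at least
$$\frac{\rho\kappa_{j_0}s_{j_0}(1-s_{j_0})}{2\tau p_0^2}\ge\frac{t_-(1-t_+)c_1h}{4\tau p_0^2}.$$
This exceeds 1 if $c$ is small. The largest eigenvalue is continuous in $p$ and tends to 0, so it equals 1 for some $p>p_0\ge2$. Thus $\Phi'(z^*)$ has a positive eigenvalue.

*Noise.* Let $P_u(Z)$ be the probability that the controller places order $u$. Then
$$\Phi'(z^*)=A+\sum_{u\in H}B(z^*,u)\nabla P_u(z^*)^{\mathsf T},\qquad \sum_u\nabla P_u=0.$$
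Here $A$ is the derivative with the law of the order frozen. It is triangular with diagonal entries $-1$.

If $P_+B(z^*,u)$ were the same for all $u$, a left eigenvector for the positive eigenvalue would be a left eigenvector of $A$ with the same eigenvalue. This is impossible. So two orders of positive probability have different projections, and the noise condition of Theorem 1 holds on $\{Z_k\to z^*\}$. Theorem 1 gives (b). **Q.E.D.**

At $\tau=0$ the mean field is discontinuous at the only possible limit, so Theorem 1 does not apply. The next proof shows instead that convergence would force the past of the process to predict its future exploration.

**Theorem 6:** Assume D.1–D.3, $q=0$ and $\tau=0$. Each grid with $n$ intervals has at most $n$ exceptional values of $\varepsilon$, defined after (15). For every $\varepsilon\in(0,1)$ there is $h_0>0$ such that, on every grid with $h\le h_0$ for which $\varepsilon$ is not exceptional, $Q_k$ almost surely has no limit.

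**Proof:** Let $o_k$ be independent variables, equal to $*$ with probability $1-\varepsilon$ and otherwise uniform on $H$. The $k$-th order $x_k$ is the greedy one if $o_k=*$, and is $o_k$ otherwise. Let $\mathcal C$ be the event that the table converges. Steps 1–4 are pathwise on $\mathcal C$, outside a null set. The constants in Steps 2–4 may depend on the path and the grid.

*Step 1: the only possible limit.* Since $Y_u-W_j\to-\ell(u)$ for $u\in H_j$, the greedy order is eventually always one of the $u_j$. If $g_j(k)$ counts the greedy choices of $u_j$, then
$$V_j(k)-\varphi(u_j)=\frac{b_jD_j(\varphi)}{b_j+g_j(k)/k}+o(1).$$
Hence $g_j(k)/k$ has a limit $\rho s_j$, with $\sum s_j=1$, and $Y_{u_j}\to J(u_j)+t_jD_j$.

Let $\lambda$ be the largest of these limits, so that $\lambda>\max_jJ(u_j)$. A share $s_j$ can be positive only where $\lambda$ is attained. Therefore

$$\rho s_j=b_j\Big(\frac{D_j}{\lambda-J(u_j)}-1\Big)_+,\qquad \frac{1-\varepsilon}{\varepsilon}=\sum_j\frac{|H_j|}{|H|}\Big(\frac{D_j}{\lambda-J(u_j)}-1\Big)_+. \tag{15}$$

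The last sum does not involve $\varepsilon$, and it decreases strictly in $\lambda$ where it is positive. Thus $\lambda$, the shares, and the limits $V_j^\infty,W_j^\infty$ are deterministic.

Call $\varepsilon$ *exceptional* if $\lambda=J(u_j)+D_j$ for some $j$. Each $j$ gives at most one such value. For any other $\varepsilon$, intervals with $s_j=0$ have limits below $\lambda$. The greedy order is then eventually some $u_j$ with $j\in\mathcal A=\{j:s_j>0\}$.

Moreover $|\mathcal A|\ge2$ for small $h$. Otherwise the single active interval has $t_j=O(h)$, and $\lambda\le\max J+O(h^2)$. But an inactive interval containing or adjacent to a maximizer has limit at least $\max J-o(h)+c_1h$, which is larger.

*Step 2: expansion about the limit.* Write $\Delta F(k)=F(k)-F(k-1)$ and $\mathsf MF(k)=k^{-1}\sum_{i=1}^kF(i)$. For $j\in\mathcal A$ define, on the whole probability space,
$$Z_j(k)=\sum_{i\le k}1\{o_i=*\}\big(1\{x_i=u_j\}-s_j\big),\qquad z_j=Z_j/k,$$
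$$v_j=V_j-V_j^\infty,\qquad w_j=W_j-W_j^\infty,\qquad y_j=Y_{u_j}-\lambda.$$
With maxima and minima taken over $\mathcal A$, put
$$G=\max y_j-\min y_j,\qquad r=\max\big(|z_j|+|v_j|+|w_j|+|y_j|\big)+\frac{\log(k+1)}{\sqrt k}.$$
Both tend to zero on $\mathcal C$. For any function $F$ and all large $k$,

$$1\{x_k\in H_j\}F(x_k)=\int_{I_j}F\,d\beta+\rho s_jF(u_j)+F(u_j)\Delta Z_j(k)+X_j^F(k). \tag{16}$$

Here $X_j^F(k)$ is $1\{o_k\in H_j\}F(o_k)+s_j1\{o_k=*\}F(u_j)$ minus its mean. These variables are bounded, and independent and identically distributed in $k$. In particular $\mathsf MX_j^F=O(k^{-1/2}\log(k+1))$.

Fix $j$ and drop the index. Let $N(k)$ count either the orders in $H_j$ or the orders equal to $u_j$, and let $m>0$ be its limiting frequency. By (16), $N/k=m+O(r)$. It is claimed that for $F=v$ and $F=w$,

$$\frac1k\sum_{i\le k}F(i-1)\Delta N(i)=m\,\mathsf MF(k)+O(R_0),\qquad R_0=r^2+\mathsf M(r^2). \tag{17}$$

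By (16) and F.2, it suffices to show that $\sum_{i\le k}F(i-1)\Delta Z(i)=O(kR_0)$. The update rule and (16) give
$$\Delta F(i)=\frac{a\,\Delta Z(i)+X(i)+O(r(i))}{i},$$
with a constant $a$ and a centered function $X(i)$ of $o_i$. Hence $\tilde F=F-az$ has increments $[X(i)+O(r(i))]/i$. Summation by parts, the relation $\Delta z(i)=O(1/i)$, and F.2 give
$$\sum_{i\le k}\tilde F(i-1)\Delta Z(i)=k\tilde F(k)z(k)-\sum_{i\le k}z(i)\left[X(i)+O(r(i))\right]+O(1)=O(kR_0).$$
The remaining term $az$ is handled by the identity
$$2z(i-1)\Delta Z(i)=\Delta\big(iz(i)^2\big)+z(i-1)^2+O(1/i).$$
This proves (17).

Each entry is the mean of its targets (10). So (16) and (17) yield

$$\begin{aligned}v_j&=-K_jz_j+\mathsf MX_j+O(R_0),\\ w_j&=\kappa_jz_j+\mathsf MX'_j+\mathsf Mv_j+O(R_0),\\ y_j&=\mathsf Mw_j+O(R_0).\end{aligned} \tag{18}$$

Here $K_j,\kappa_j$ are given by (14). The variables $X_j$ and $X'_j$ are $X_j^F/m_j$ for $F=\varphi-V_j^\infty$ and $F=V_j^\infty-W_j^\infty-\psi$, respectively.

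Put $P_j=\mathsf M^2z_j$, $e_j=\mathsf M^2X'_j+\mathsf M^3X_j$ and $R=\sum_{l=0}^3\mathsf M^l(r^2)$. Since $\mathsf Mz_j=P_j+(k-1)\Delta P_j$,

$$y_j=\kappa_j(k-1)\Delta P_j-(K_j-\kappa_j)P_j+e_j+O(R). \tag{19}$$

The sum $\sum_jZ_j$ is eventually constant, so $\sum_jP_j$ and $\sum_j\mathsf Mz_j$ are $O(R)$.

*Step 3: unstable coordinates.* The forms $\sum\kappa_j\xi_j^2$ and $\sum(K_j-\kappa_j)\xi_j^2$ are positive definite on the nonzero space $\{\xi\in\mathbb R^{\mathcal A}:\sum\xi_j=0\}$. Diagonalize them simultaneously. Let $\xi$ be a basis vector, let $\omega>0$ be its eigenvalue for the second form relative to the first, and put $\zeta=\sum\kappa_j\xi_jP_j$. Since $\xi\cdot y=O(G)$, Equation (19) gives

$$(k-1)\Delta\zeta(k)=\omega\zeta(k)-\xi\cdot e(k)+O(G+R). \tag{20}$$

The sequence $\zeta$ is bounded. Solving (20) backward from infinity gives, for large $k$,

$$\zeta(k)=\sum_{i>k}\Pi_{k,i}\left[\xi\cdot e(i)+O(G(i)+R(i))\right], \tag{21}$$

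$$\Pi_{k,i}=\frac1{i-1}\prod_{l=k}^{i-2}\Big(1-\frac\omega l\Big)\asymp\frac1i\Big(\frac ki\Big)^{\omega}.$$

*Step 4: a rate of convergence.* This step proves

$$\sum_kk^{-1/4}\left[G(k)+R(k)\right]<\infty. \tag{22}$$

Let $\omega_0$ be half the smallest eigenvalue. For a cutoff $L\ge1$ define
$$\chi_L(k)=k^{-1/4}\min\{1,(L/k)^{3/4+\omega_0}\},\qquad \langle F\rangle=\sum_k\chi_L(k)F(k),\qquad E_L=\langle r^2+G\rangle<\infty.$$
For $k\le i$, the ratio $\chi_L(k)/\chi_L(i)$ lies between $(i/k)^{1/4}$ and $(i/k)^{1+\omega_0}$. Exchanging sums shows, for $F\ge0$ and uniformly in $L$, that

$$\langle\mathsf MF\rangle\asymp\langle F\rangle,\qquad \Big\langle\sum_{i>k}\frac1i\Big(\frac ki\Big)^\omega F(i)\Big\rangle\le C\langle F\rangle. \tag{23}$$

Call $F$ *negligible* if for every $\delta>0$ there is $C_\delta$ with $\langle F^2\rangle\le\delta E_L+C_\delta$ for all $L$. This property is preserved by sums, by domination, and by changing finitely many terms. By (23) and the Cauchy–Schwarz inequality, it is also preserved by $\mathsf M$ and by the sum in (21).

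The sequences $r^2$ and $G$ are negligible, because $r,G\to0$. So is every sequence of order $k^{-1/2}\log(k+1)$. Hence $R$ and $e_j$ are negligible. By (21) and (20), so are $\zeta$ and $(k-1)\Delta\zeta$ for every basis vector.

These coordinates, together with the two sums noted after (19), determine $P$ and $\mathsf Mz$ linearly. Thus $P_j$ and $\mathsf Mz_j$ are negligible. By (18) and (19), so are
$$y_j,\qquad v_j+K_jz_j,\qquad F_j=w_j-y_j-\kappa_jz_j.$$
In particular, $r$ is at most $C|z|$ plus a negligible sequence.

The greedy rule now controls $z$ and $G$. For large $i$,
$$\sum_jy_j(i-1)\Delta Z_j(i)=1\{o_i=*\}\Big(\max_jy_j-\sum_js_jy_j\Big)(i-1)\ge c\,1\{o_i=*\}\,G(i-1).$$
If $n_j(i)$ counts the orders equal to $u_j$, the update rule gives
$$\begin{aligned}Z_j(i)\Delta y_j(i)&=\frac{i\,\Delta n_j(i)}{n_j(i)}\,z_j(i)\,(\kappa_jz_j+F_j)(i-1)\\ &\ge c\,1\{o_i=u_j\}\,z_j(i-1)^2-CF_j(i-1)^2-C/i.\end{aligned}$$
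The first left side, plus the second summed over $j$, is $\Delta\big(\sum_jy_jZ_j\big)(i)$. Sum over $i\le k$, remove the indicators by F.2, and divide by $k$. This gives
$$\mathsf M(G+|z|^2)\le C\Big(|y||z|+\mathsf M(|F|^2)+\frac{\log(k+1)}k\Big).$$

Apply $\langle\cdot\rangle$ and (23). Since $y$ and $F$ are negligible, $\langle G+|z|^2\rangle\le\delta E_L+C_\delta$ for every $\delta>0$. The bound on $r$ then gives $E_L\le\frac12E_L+C$, so $E_L$ is bounded in $L$. Using (23) for $R$ and letting $L\to\infty$ proves (22).

*Step 5: the contradiction.* Let $\Gamma_k=\sum_{i>k}\Pi_{k,i}\,\xi\cdot e(i)$. By (21) and (22), on $\mathcal C$,

$$\zeta(k)-\Gamma_k=O(k^{-3/4}). \tag{24}$$

The variable $\zeta(k)$ depends only on $o_1,\dots,o_k$. For $l>k$ one has $\Pi_{k,l}-\Pi_{k,l+1}=(1+\omega)\Pi_{k,l}/l$, and hence $\sum_{i\ge l}\Pi_{k,i}/i=\Pi_{k,l}/(1+\omega)$. Applying this once for each factor $\mathsf M$ shows that $\Gamma_k$ is a function of $o_1,\dots,o_k$ plus
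$$\Gamma'_k=\sum_{l>k}\Pi_{k,l}\,\Xi_l,\qquad \Xi_l=\sum_j\xi_j\Big[\frac{X'_j(l)}{(1+\omega)^2}+\frac{X_j(l)}{(1+\omega)^3}\Big].$$

Choose $j$ with $\xi_j\ne0$. When $o_l=u\in H_j$, the variable $\Xi_l$ is a constant plus a nonzero multiple of $\varphi(u)-(1+\omega)\psi(u)$. By D.1 the derivative of this function vanishes at most once. It therefore cannot be constant on the three or more points of $H_j$, and $\Xi_l$ has positive variance.

Thus $\Gamma'_k$ is independent of $o_1,\dots,o_k$, has variance of order $1/k$, and is a sum of independent terms bounded by $C/k$. The Berry–Esseen inequality gives
$$P\{|\zeta(k)-\Gamma_k|\le k^{-2/3}\}=O(k^{-1/6}).$$
By (24), this event occurs for all large $k$ on $\mathcal C$. Fatou's lemma gives $P(\mathcal C)=0$. **Q.E.D.**

## 5. DISCUSSIONS

The failure in the delay problem has a simple cause. The cheapest order in a cell is credited with the revenue of the larger orders sharing that cell, so it is overvalued until it is used. Using it first lowers the estimated holding cost $\psi$, which makes it look better still. The lower revenue reaches the decision one averaging stage later. In control terms, the learning loop has a zero in the right half-plane, and its gain is of order $h/\tau$.

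The failure needs no special alignment of the grid and survives small $C^2$ changes of $\ell,\psi,\varphi$. Every entry is updated infinitely often, and Watkins' conditions on rates and rewards hold. Along any sequence of grids satisfying D.2 with $h\to0$, Theorem 6 applies on all sufficiently fine grids, for all but countably many $\varepsilon$.

Non-convergence does not mean a large error. Under any exploration that updates every entry infinitely often, (7) and F.1 give $\limsup\|Q_k-Q^\circ\|\le2\eta/(1-\gamma)$. In Theorems 5(b) and 6 the table keeps moving inside this band.

The order of the threshold (6) is proved sharp for bounded cycles and Lipschitz $Q^*$. No sharpness is claimed for the exponent $a<1$ or the logarithm in Theorem 2, or for the dependence on $1-\gamma$. The negative results are proved only for the rates $1/n$.
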